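\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}

\title{Obstructions to Finsler Contraction\\ Induced by Common Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common noise can make a scalar double well $L^1$-contracting in a Finsler distance. We ask how far this extends to higher dimensions. Our negative results cover all Finsler structures that do not collapse in time, whether or not they are smooth, convex, or symmetric.
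First, for a double well coupled to variables with cubic damping, contraction can persist as the wells deepen only if the limiting drift is monotone with respect to a cone.
Second, a linearly coupled network of scalar nodes, each with its own additive noise, is $L^1$-contracting for all node dynamics with at least cubic damping if and only if it has no negative feedback loop.
Third, for an explicit planar quartic potential with weak noise, no coupling of the trajectories is even nonexpansive in mean.
For each $p\in(0,1)$, a polynomial variant satisfies the differential condition for $L^p$-contraction and synchronizes exponentially, yet is not $L^p$-contracting in any of these distances.
\end{abstract}

\section{Introduction}

Contraction analysis proves that trajectories converge to each other by finding a distance that the dynamics shrinks \cite{LS,FS}. Koo, Lee, and Shim \cite{KLS} recently developed this method for stochastic differential equations (SDEs) whose trajectories share one noise process; see also \cite{Wu}. For $p\ge1$, they characterized $L^p$-contraction in a smooth convex Finsler structure by a differential inequality. They then constructed a distance in which the bistable system $dx=(x-x^3)dt+dW_t$ is $L^1$-contracting, and proposed to treat other instances of noise-induced synchronization in the same way.

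Whether a suitable distance exists is well understood on the line. Changes of distance for scalar diffusions go back to Chen and Wang \cite{CW}. Common noise is an optimal coupling there for $p=1$, whereas for nonconvex potentials it fails to contract when $p$ is large \cite{M26}. In higher dimensions, sufficiently strong noise yields $L^p$ estimates for drifts that contract outside a compact set \cite{M22}. Synchronization is also known for order-preserving systems \cite{CS,BS} and for many systems with weak noise \cite{Tearne,FGS}. If the two trajectories may use different noises, reflection coupling contracts a concave function of the Euclidean distance for every drift that is dissipative at large separations \cite{Eberle}. The classical obstructions to moment stability of stochastic flows are topological \cite{Li} and say nothing on $\R^n$. One might therefore hope that the double-well example extends to confining multistable systems in general.

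We show that it does not, even for the weakest exponent $p=1$ covered by the differential characterization.

Our first result explains what is special about the scalar example. When a double well is coupled to further variables with cubic damping, contraction for arbitrarily deep wells \emph{forces} the limiting drift to be monotone (Theorem~\ref{thm:rigid}). Order preservation, a familiar sufficient condition for synchronization, thus reappears as a necessary condition for contraction.

Our second result gives the exact boundary for linearly coupled networks of scalar nodes with at least cubic damping (Theorem~\ref{thm:network}). Without negative feedback loops, every such network is $L^1$-contracting. With any negative loop, however weak, one can choose double-well nodes for which no noncollapsing Finsler distance works.

Our third result removes the restriction to common noise (Theorem~\ref{thm:wells}). For an explicit planar polynomial potential and weak noise, no choice of coupling and of noncollapsing Finsler distance gives contraction. The same family shows that the assumption $p\ge1$ in the sufficiency theorem of \cite{KLS} is sharp.

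The first and third results are analogous to the splitting theorem \cite{CG}, by which nonnegative Ricci curvature makes two ends rigid and three ends impossible. A version for graphs appears in \cite{HM}. Here deep wells play the role of ends, and the distance is unknown and unrelated to the diffusion coefficient.

Section~\ref{sec:setup} fixes the setting. Sections~\ref{sec:rigid}--\ref{sec:wells} treat the three results in order, and Section~\ref{sec:conclusion} lists remaining questions. Two technical lemmas are proved in the appendix.

\textit{Notation:} The Euclidean norm is $|\cdot|$, the standard basis is $e_1,\dots,e_n$, and $Df$ is the Jacobian of $f$. The constant $C$ may change from line to line.

\section{Problem Setup}
\label{sec:setup}

\subsection{System and Trajectories}

All systems below have the form
\begin{equation}\label{eq:sde}
dx=f(x)\,dt+\sigma\,dW_t ,
\end{equation}
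where $f\in C^2(\R^n;\R^n)$, $\sigma>0$ is a constant, and $W$ is an $n$-dimensional Wiener process. We write $\cL=\frac{\sigma^2}{2}\Delta+f^\top\nabla$ for the generator and $P_t(\xi,\cdot)$ for the transition probabilities.

For a continuous path $w$ with $w(0)=0$, let $\phi^w_t(\xi)$ solve $x(t)=\xi+\int_0^tf(x(u))du+\sigma w(t)$. Each of our drifts satisfies $u^\top f(u+b)\le C(1+|u|^2)$ for $b$ in bounded sets. Hence $\phi^w_t(\xi)$ exists for all time, is continuous in $(t,\xi,w)$ and in the parameters of $f$, and is $C^1$ in $\xi$ with invertible derivative. The stochastic flow is $\phi_t=\phi^W_t$, and the noise-free flow is $\psi_t=\phi^0_t$. In particular, the regularity and strong completeness assumed in \cite{KLS} hold.

We use two standard facts.
\begin{enumerate}[label=(F\arabic*),nosep]
\item Wiener measure has full support, and a fast input acts as a translation: if $w(t)=tb/(\sigma\tau)$, then $\phi^w_\tau(\xi)\to\xi+b$ as $\tau\downarrow0$. This is the mechanism behind swift transitivity in \cite{FGS}.
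\item If a shift-invariant event of a Markov process has probability at least $c>0$ from every initial state, then it has probability one. This follows from L\'evy's zero-one law.
\end{enumerate}

\subsection{Finsler Distances}

As in \cite{KLS}, a \emph{Finsler structure} is a family of functions $F_t(x,v)$, each continuous in $(x,v)$, positively homogeneous of degree one in $v$, and positive for $v\neq0$. A regular piecewise $C^1$ curve has length $\ell_t(\gamma)=\int F_t(\gamma,\dot\gamma)$, and $\sfd_t(\xi,\xi')$ is the infimum of the lengths of such curves from $\xi$ to $\xi'$. Each $\sfd_t$ is continuous and satisfies the triangle inequality, but need not be symmetric. The structure is \emph{uniform} if $C^{-1}|v|\le F_t(x,v)\le C|v|$.

A negative result must exclude $F_t=e^{-ct}|v|$, which for large $c$ makes \eqref{eq:sde} contracting whenever $f$ is one-sided Lipschitz. We exclude only this kind of collapse.

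\begin{definition}
A Finsler structure, or its distance, is \emph{noncollapsing} if
$\inf\{F_t(x,v):t\ge0,\ x\in Q,\ |v|=1\}>0$ for every compact $Q\subset\R^n$.
\end{definition}

All time-independent structures and all uniform structures are noncollapsing. A curve from $\xi$ to a point at Euclidean distance at least $r$ must reach the boundary of the $r$-ball about $\xi$. Hence a noncollapsing structure satisfies
\begin{equation}\label{eq:noncollapse}
\inf\{\sfd_t(\xi,\xi'):t\ge0,\ \xi\in Q,\ |\xi-\xi'|\ge r\}>0
\end{equation}
for every compact $Q$ and every $r>0$.

\subsection{Contraction and Expansion}

For $p>0$, system \eqref{eq:sde} is \emph{$L^p$-contracting} in $\sfd_t$ with rate $\lambda>0$ if
\begin{equation}\label{eq:contraction}
\E\big[\sfd_t^p(x(t),x'(t))\big]\le e^{-p\lambda(t-t_0)}\,\sfd_{t_0}^p(\xi,\xi')
\end{equation}
for all $t\ge t_0$ and $\xi,\xi'$. Here $x$ and $x'$ start from $\xi$ and $\xi'$ at time $t_0$ and share the noise. For a smooth time-independent structure $F$, the differential condition of \cite[Sec.~3.2]{KLS} reads
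\begin{equation}\label{eq:differential}
\cL F^p+(\partial_vF^p)\,Df(x)v\le-p\lambda F^p\qquad(v\ne0),
\end{equation}
where $\cL$ acts on $x$. It is shown there to imply \eqref{eq:contraction} when $p\ge1$.

\begin{definition}\label{def:expanding}
System \eqref{eq:sde} is \emph{$L^1$-expanding} if, for every noncollapsing Finsler structure,
\[
\limsup_{t\to\infty}\frac{\ln\beta(t)}{t}>0,\qquad\text{where}\quad
\beta(t)=\sup_{\xi\ne\xi'}\frac{\E[\sfd_t(\phi_t(\xi),\phi_t(\xi'))]}{\sfd_0(\xi,\xi')}.
\]
\end{definition}

An $L^1$-expanding system violates \eqref{eq:contraction} for every $p\ge1$ and every noncollapsing distance, even if a constant factor is allowed on the right-hand side.

\section{Contraction in a Deep Double Well}
\label{sec:rigid}

\subsection{Necessity of Monotonicity}

Let $n\ge2$ and write $x=(s,y)\in\R\times\R^{n-1}$. For $\delta\ge0$, consider
\begin{equation}\label{eq:deep}
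\begin{aligned}
ds&=\big(s-\delta s^3+h_s(s,y)\big)dt+dW^s_t,\\
dy&=\big(-y^{\circ3}+h_y(s,y)\big)dt+dW^y_t,
\end{aligned}
\end{equation}
where $y^{\circ3}$ is the componentwise cube. The drift $s-\delta s^3$ has two wells of depth $1/(4\delta)$. The interaction need not be small.

\begin{hypothesis}\label{hyp:growth}
The functions $h_s,h_y$ are $C^2$ and independent of $\delta$. For some $L>0$, they satisfy $|h_s|\le L(1+|y|)$ and $|h_y|\le L(1+|s|+|y|)$.
\end{hypothesis}

Let $f^0$ be the drift of \eqref{eq:deep} at $\delta=0$. It is \emph{monotone} with respect to a closed convex cone $\cC$ if its flow satisfies $\psi_t(\xi')-\psi_t(\xi)\in\cC$ whenever $\xi'-\xi\in\cC$ and $t\ge0$. In that case $D\psi_t(x)\cC\subseteq\cC$. Since $(D\psi_{t/j}(x))^j\to e^{tDf^0(x)}$ as $j\to\infty$, it follows that
\begin{equation}\label{eq:cone}
e^{tDf^0(x)}\cC\subseteq\cC\qquad\forall x\in\R^n,\ t\ge0 .
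\end{equation}

\begin{theorem}\label{thm:rigid}
Under Hypothesis~\ref{hyp:growth}, at least one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item The drift $f^0$ is monotone with respect to a closed convex cone $\cC\subseteq\{v:v_1\ge0\}$ that contains a vector with $v_1>0$.
\item System \eqref{eq:deep} is $L^1$-expanding for all sufficiently small $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_rigid}.
\end{proof}

The mechanism is a competition between two events. A curve joining the wells stops doing so when an endpoint crosses the barrier, which is rare for small $\delta$. If there is no invariant cone, the noise folds the curve, with probability bounded away from zero, so that it crosses the barrier three times. The expected number of crossings then grows exponentially, as in a horseshoe. This can happen in the simplest bistable landscape.

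\begin{corollary}
There is a smooth potential $U$ on $\R^2$, equal to a confining quartic polynomial outside a compact set, whose only critical points are two minima and one saddle, and for which $dx=-\nabla U(x)dt+dW_t$ is $L^1$-expanding.
\end{corollary}

\begin{proof}
Let $U=\frac\delta4s^4-\frac12s^2+\frac14y^4+\frac12y^2+V$, where $V$ is smooth, is supported in the disc of radius $1/4$ about $(0,1)$, and satisfies $|\nabla V|<1$. Then $\partial_yU>0$ on this disc, so the critical points are $(0,0)$ and $(\pm\delta^{-1/2},0)$.

The Hessian of $V$ can be prescribed at three points $x_j$ of the disc, using bumps $\eta^2V_j((x-x_j)/\eta)$ with small $\eta$. Choose it so that $Df^0$ takes the values $X$, $-X$, and $e_2e_2^\top$, where $X=e_1e_2^\top+e_2e_1^\top$.

Suppose that Theorem~\ref{thm:rigid}-(a) holds, and take $v\in\cC$ with $v_1>0$. By \eqref{eq:cone}, applying $e^{X}$ if necessary and then $e^{te_2e_2^\top}$, we may assume $|v_2|>v_1$. One of the vectors $e^{\pm tX}v\in\cC$ has first coordinate $v_1\cosh t-|v_2|\sinh t$, which is negative for large $t$. Hence (a) fails and (b) holds.
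\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}
\label{sec:proof_rigid}

The proof has four steps:
\begin{itemize}[nosep]
\item \textit{Step 1:} Construction of an invariant cone
\item \textit{Step 2:} Order reversal when (a) fails
\item \textit{Step 3:} Growth of the number of crossings
\item \textit{Step 4:} Expansion in every noncollapsing distance
\end{itemize}
Write $s_t(\xi)$ for the first coordinate of $\phi_t(\xi)$, and let $H_\pm(r)=\{\pm s\ge r\}$. We use the constant $K$, the compact set $Q$, and the events $G_r$ and $G^0$ of Lemma~\ref{lem:escape} in the appendix.

\textit{Step 1:} Let $\delta=0$ and define
\[
\pi(\xi,v)=\Prob\big(s_t(\xi)\to+\infty\ \text{ and }\ s_t(\xi+v)\to-\infty\big).
\]
We have
\[
\pi(\xi,v)=\sup_{T\ge0,\ r\ge K^2}\Prob(G_r)\,\Prob\big(s_T(\xi)>r,\ s_T(\xi+v)<-r\big).
\]
Indeed, ``$\ge$'' follows by applying Lemma~\ref{lem:escape}-(b) after time $T$, and ``$\le$'' follows by letting $T\to\infty$ and then $r\to\infty$. Each term is lower semicontinuous by Fatou's lemma. Thus $\pi$ is lower semicontinuous, and $Z=\{\pi=0\}$ is closed.

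If $(\xi,v)\in Z$, the Markov property gives
\begin{equation}\label{eq:Zinvariant}
\big(\phi^w_t(\xi),\ \phi^w_t(\xi+v)-\phi^w_t(\xi)\big)\in Z
\end{equation}
for almost every $w$. By closedness and full support, \eqref{eq:Zinvariant} holds for every continuous $w$. The translations in (F1) now show that $Z=\R^n\times\cS$ for a closed set $\cS\ni0$.

By Lemma~\ref{lem:escape}-(c), $v\in\cS$ means that, for every $\xi$, almost surely $s_t(\xi)\to+\infty$ implies $s_t(\xi+v)\to+\infty$. Hence $\cS+\cS\subseteq\cS$. Also $\cS\subseteq\{v_1\ge0\}$: if $v_1<0$, then $\pi(-jv,2jv)\ge\Prob(G_{K^2})>0$ for large integers $j$, so $2jv\notin\cS$.

Let $\cC=\{v:tv\in\cS\text{ for all }t\ge0\}$. This closed convex cone is the tangent wedge of the semigroup $\cS$ in the sense of \cite{HHL}. It has the property
\begin{equation}\label{eq:wedge}
v^{(j)}\in\cS,\quad\tau_j\downarrow0,\quad v^{(j)}/\tau_j\to v\qquad\Longrightarrow\qquad v\in\cC,
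\end{equation}
because $\lfloor t/\tau_j\rfloor v^{(j)}\in\cS$ tends to $tv$. Applying \eqref{eq:Zinvariant} to $(\xi,\tau v)$ and using \eqref{eq:wedge}, we get $D\phi^w_t(\xi)\cC\subseteq\cC$. Integration along a segment gives
\begin{equation}\label{eq:order}
\phi^w_t(\xi+v)-\phi^w_t(\xi)\in\cC\qquad\text{for all }v\in\cC\text{ and all }\xi,w,t.
\end{equation}
Taking $w=0$ shows that $f^0$ is monotone with respect to $\cC$. If $\cC$ contains a vector with $v_1>0$, then (a) holds. From now on, assume $\cC\subseteq\{v_1=0\}$.

\textit{Step 2:} For $v\in\cC$, \eqref{eq:order} now gives $s_t(\xi+v)=s_t(\xi)$ for all $\xi$ and $t$. Hence $-v\in\cS$, and $\cC$ is a linear subspace.

There is $r_1\in(0,1)$ such that no element of $\cS$ is at distance exactly $r_1$ from $\cC$. Otherwise, since $\cS+\cC\subseteq\cS$, the set $\cS\cap\cC^\perp$ would contain nonzero vectors tending to zero, and \eqref{eq:wedge} would give a unit vector in $\cC\cap\cC^\perp$. By lower semicontinuity, there is therefore $c_1>0$ such that $\pi\ge4c_1$ on the compact set
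\[
\cP=\{(\xi,v):\ \xi\in Q,\ \xi+v\in Q,\ \operatorname{dist}(v,\cC)=r_1\}.
\]
Put $c_0=\Prob(G^0)>0$ and $c=c_0c_1$. Fix $R\ge K^2$ with $\Prob(G_R)\ge1-c/3\ge1/2$, and write $H_\pm=H_\pm(R)$.

For each point of $\cP$, there is an integer $T_0$ such that
\[
\Prob\big(s_{T_0}(\xi)>R,\ s_{T_0}(\xi+v)<-R\big)>2c_1
\]
at $\delta=0$. This probability is lower semicontinuous in $(\xi,v,\delta)$, so the inequality persists on a neighborhood of the point for all small $\delta$. Cover $\cP$ by finitely many such neighborhoods, and let $T-1$ be the largest of their times $T_0$. Applying Lemma~\ref{lem:escape}-(b) after time $T_0$, we obtain
\begin{equation}\label{eq:reversal}
\Prob\big(\phi_{T-1}(\xi)\in H_+,\ \phi_{T-1}(\xi+v)\in H_-\big)\ge c_1\qquad\forall(\xi,v)\in\cP
\end{equation}
for all sufficiently small $\delta$. Fix any such $\delta>0$ with $4^TR^2\delta\le10^{-2}$.

\textit{Step 3:} A \emph{crossing} of a continuous curve is a subarc whose endpoints lie on opposite faces of the slab $\{|s|\le R\}$ and whose other points lie in the open slab. Distinct crossings have disjoint open parameter intervals. Their number $N(\gamma)$ is finite and does not depend on the orientation of $\gamma$.

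Let $\gamma$ be any continuous curve from $H_-$ to $H_+$. On $G_R$, the curve $\phi_T\circ\gamma$ also runs from $H_-$ to $H_+$. Let $G'$ be the event that it visits $H_+$ and, at a later parameter, $H_-$.

We claim that $\Prob(G')\ge c$. On $G^0$, Lemma~\ref{lem:escape}-(d) gives a subarc of $\phi_1\circ\gamma$ in $Q$ that runs from a point $\xi$ with $s=-1$ to a point with $s=1$. Along this subarc, the distance to $\xi+\cC$ goes from $0$ to at least $2$. Hence the subarc contains a point $\xi+v$ with $(\xi,v)\in\cP$. Conditioning on the noise up to time $1$ and using \eqref{eq:reversal} proves the claim.

On $G_R\cap G'$, the curve $\phi_T\circ\gamma$ has at least three crossings. Thus
\[
\E[N(\phi_T\circ\gamma)]\ge\Prob(G_R)+2\,\Prob(G_R\cap G')\ge1-\tfrac c3+2\big(c-\tfrac c3\big)=1+c .
\]
Apply this bound to each crossing present at time $jT$, conditionally on the past. Induction gives
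\begin{equation}\label{eq:growth}
\E[N(\phi_{jT}\circ\gamma)]\ge(1+c)^j,\qquad j=0,1,\dots
\end{equation}

\textit{Step 4:} Fix a noncollapsing structure. By \eqref{eq:noncollapse}, there is $m>0$ such that $\sfd_t(\xi,\xi')\ge m$ for all $t\ge0$ and all $\xi,\xi'\in Q$ with $|\xi-\xi'|\ge2$. Let $\gamma:[0,1]\to\R^n$ be the segment from $-Re_1$ to $Re_1$. For $t=jT+1$, define
\[
\Sigma_l=\sum_{i=1}^{2^l}\sfd_t\big(\phi_t(\gamma((i-1)2^{-l})),\ \phi_t(\gamma(i2^{-l}))\big).
\]
Then $\Sigma_l$ increases with $l$, and $\E[\Sigma_l]\le\beta(t)\ell_0(\gamma)$.

With probability $c_0$, independently of the past, the noise increments on $[jT,jT+1]$ satisfy the condition defining $G^0$. In that case, the image of every crossing of $\phi_{jT}\circ\gamma$ contains a subarc in $Q$ joining $s=-1$ and $s=1$. The triangle inequality and the continuity of $\sfd_t$ then give $\lim_l\Sigma_l\ge mN(\phi_{jT}\circ\gamma)$. By monotone convergence and \eqref{eq:growth},
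\[
\beta(jT+1)\ge\frac{c_0m}{\ell_0(\gamma)}\,(1+c)^j .
\]
This proves (b).\qed

\section{Networks of Scalar Nodes}
\label{sec:network}

\subsection{Characterization by Feedback Loops}

Let $J\in\R^{n\times n}$ have zero diagonal, and consider
\begin{equation}\label{eq:network}
dx_i=\Big(g_i(x_i)+\sum_{j}J_{ij}x_j\Big)dt+dW^i_t,\qquad i=1,\dots,n .
\end{equation}
We compare two copies of the whole network, driven by the same $W$. The nodes have at least cubic damping in the following sense.

\begin{hypothesis}\label{hyp:nodes}
Each $g_i$ is $C^2$, and $g_i'(s)\le L-cs^2$ on $\R$ for some $L,c>0$.
\end{hypothesis}

A \emph{negative loop} is a sequence of distinct indices $i_1,\dots,i_k$, $k\ge2$, with $J_{i_2i_1}J_{i_3i_2}\cdots J_{i_1i_k}<0$. Let $\lambda_W$ be the supremum of all $\mu$ for which, with some constant $C$,
\begin{equation}\label{eq:wasserstein}
\mathcal W_1\big(P_t(\xi,\cdot),P_t(\xi',\cdot)\big)\le Ce^{-\mu t}|\xi-\xi'|\qquad\forall t\ge0,\ \xi,\xi'\in\R^n .
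\end{equation}
Here $\mathcal W_1$ is the Euclidean $1$-Wasserstein distance.

\begin{theorem}\label{thm:network}
Let $J\in\R^{n\times n}$ have zero diagonal.
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose that $J$ has no negative loop and Hypothesis~\ref{hyp:nodes} holds. Then $\lambda_W>0$. For each $\lambda\in(0,\lambda_W)$, network \eqref{eq:network} is $L^1$-contracting with rate $\lambda$ in a time-independent, uniform, convex Finsler structure.
\item Suppose that $J$ has a negative loop. Then there are double-well nodes $g_i(s)=a_is-b_is^3$, with $a_i,b_i>0$ depending on $J$, for which \eqref{eq:network} is $L^1$-expanding.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_network}.
\end{proof}

We add three comments.
\begin{enumerate}[label=(\roman*),nosep]
\item The range of rates in (a) is optimal up to its endpoint, since contraction with rate $\lambda$ in a uniform structure implies \eqref{eq:wasserstein} with $\mu=\lambda$. The structure we construct is continuous; we do not claim that it is smooth.
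\item Each node in (b) is $L^1$-contracting on its own, by (a) with $n=1$. Part (b) applies to every nonzero skew-symmetric $J$, although such coupling always preserves deterministic contraction in the Euclidean norm \cite{LS}.
\item The theorem remains true with $\sigma_i\,dW^i_t$ in place of $dW^i_t$, for any constants $\sigma_i>0$. Rescaling the coordinates preserves the loop products and both classes of nodes.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:network}}
\label{sec:proof_network}

\subsubsection*{Sufficiency}

For (a), we combine the optimality of common noise for ordered trajectories, as in \cite[Prop.~2]{M26} and \cite{BS}, with the cascade decomposition of systems without negative loops \cite{AHS}.

\textit{Step 1:} Since $\int_{s'}^su^2du\ge(s-s')^3/12$ for $s\ge s'$, the drift of \eqref{eq:network} satisfies
\begin{equation}\label{eq:dissipative}
(x-x')^\top(f(x)-f(x'))\le L'|x-x'|^2-c'|x-x'|^4
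\end{equation}
for some $L',c'>0$. Eberle's theorem \cite[Cor.~2]{Eberle} gives \eqref{eq:wasserstein} for some $\mu>0$ whenever the left-hand side of \eqref{eq:dissipative} is at most $-\frac12\kappa(|x-x'|)|x-x'|^2$, where $\kappa$ is continuous, is bounded below, and has $\liminf_{r\to\infty}\kappa(r)>0$. Thus $\lambda_W>0$. Fix $\lambda<\mu<\lambda_W$.

\textit{Step 2:} Draw an edge $j\to i$ when $J_{ij}\ne0$. Every closed directed walk has positive sign product, because it decomposes into loops. Hence, within a strongly connected component, all directed walks from a fixed root to a node $i$ have the same sign. Multiply $x_i$ by this sign. The transformation preserves \eqref{eq:wasserstein} and \eqref{eq:dissipative}. After ordering the components, we may therefore assume that $J$ is block lower triangular with nonnegative diagonal blocks.

Let $\Phi_{u,t}$ be the derivative of the flow from time $u$ to time $t$ along a trajectory, and let $\Phi^{ba}_{u,t}$ denote its blocks. By \eqref{eq:dissipative}, $\|\Phi_{0,t}\|\le e^{L't}$. Consequently $\E[\Phi_{0,t}]$ is the derivative of $\xi\mapsto\E[\phi_t(\xi)]$, and \eqref{eq:wasserstein} bounds its norm by $Ce^{-\mu t}$.

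Each diagonal block $\Phi^{bb}_{0,t}$ has nonnegative entries, since it solves a linear equation whose off-diagonal coefficients are nonnegative. Therefore $\E\|\Phi^{bb}_{0,t}\|\le Ce^{-\mu t}$, uniformly in the initial state. For $a<b$, variation of constants gives
\[
\Phi^{ba}_{0,t}=\sum_{a\le j<b}\int_0^t\Phi^{bb}_{u,t}\,J^{bj}\,\Phi^{ja}_{0,u}\,du .
\]
Conditioning at time $u$ and using induction on $b-a$, we obtain
\begin{equation}\label{eq:derivative}
\sup_\xi\E\|D\phi_t(\xi)\|\le C(1+t)^ne^{-\mu t}.
\end{equation}

\textit{Step 3:} With $v(t)=D\phi_t(x)v$, define
\[
F(x,v)=|v|+(L'+\lambda)\int_0^\infty e^{\lambda u}\,\E|v(u)|\,du .
\]
This is a norm in $v$. It is uniform by \eqref{eq:derivative} and continuous by dominated convergence. The Markov property and the inequality $\frac{d}{dt}|v(t)|\le L'|v(t)|$ give
\[
e^{\lambda t}\,\E[F(\phi_t(x),v(t))]
=e^{\lambda t}\,\E|v(t)|+(L'+\lambda)\int_t^\infty e^{\lambda u}\,\E|v(u)|\,du\le F(x,v).
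\]
As in \cite[Sec.~3.3]{KLS}, integrating along a curve from $\xi$ to $\xi'$ and taking the infimum over curves yields \eqref{eq:contraction} with $p=1$.

\subsubsection*{Necessity}

For (b), relabel the nodes so that $J_{21}J_{32}\cdots J_{1k}<0$. Set
\[
g_1(s)=s-\delta s^3,\qquad g_i(s)=as-s^3\quad(i\ge2).
\]
For fixed $a>0$, the network has the form \eqref{eq:deep} and satisfies Hypothesis~\ref{hyp:growth}. It suffices to show that, for large $a$, there is no cone $\cC$ as in Theorem~\ref{thm:rigid}-(a).

Suppose there is one. The Jacobian $Df^0$ takes all values $J+\operatorname{diag}(1,d_2,\dots,d_n)$ with $d_i\le a$. With $d_i=-\tau^{-2}$ for all $i\ge2$, we have $e^{\tau Df^0}\to e_1e_1^\top$ as $\tau\downarrow0$. Hence $e_1\in\cC$ by \eqref{eq:cone}.

Next, for $i\ge2$, consider the Jacobian $A_i=J+e_1e_1^\top+ae_ie_i^\top$. For large $a$, the matrix $A_i/a$ has a simple real eigenvalue near $1$, and its other eigenvalues are near $0$. Since $J_{ii}=0$, the corresponding right and left eigenvectors are
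\[
r_i=e_i+a^{-1}Je_i+O(a^{-2}),\qquad l_i=e_i+a^{-1}J^\top e_i+O(a^{-2}).
\]
Suitable positive multiples of $e^{tA_i}$ converge to $r_il_i^\top$ as $t\to\infty$, so $r_il_i^\top\cC\subseteq\cC$. Therefore $v=(r_kl_k^\top)\cdots(r_2l_2^\top)e_1\in\cC$. Up to errors $O(a^{-2})$,
\[
l_2^\top e_1=\frac{J_{21}}a,\qquad l_{i+1}^\top r_i=\frac{2J_{i+1,i}}a,\qquad e_1^\top r_k=\frac{J_{1k}}a .
\]
It follows that $v_1=2^{k-2}a^{-k}\big(J_{21}J_{32}\cdots J_{1k}+O(a^{-1})\big)$. This is negative for large $a$, which contradicts $\cC\subseteq\{v_1\ge0\}$.\qed

\section{Arbitrary Couplings and Exponents Below One}
\label{sec:wells}

\subsection{A Polynomial Example}

One might try to restore contraction by coupling the two noises differently, or by lowering $p$. We now give examples in which neither helps. For an integer $k\ge3$, consider on $\R^2$
\begin{equation}\label{eq:wells}
dx=-\nabla U(x)\,dt+\sqrt{2\varepsilon}\,dW_t,\qquad
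U(x)=\frac{|x|^2}{2}-\operatorname{Re}\,(x_1+\mathrm ix_2)^k+\frac{|x|^{2k-2}}{2k-2}.
\end{equation}
The potential has a shallow central well surrounded by $k$ deeper ones. For $k=3$, it is the quartic $\frac12|x|^2-x_1^3+3x_1x_2^2+\frac14|x|^4$.

\begin{theorem}\label{thm:wells}
Fix $k\ge3$ and $p>0$. The following hold for all sufficiently small $\varepsilon>0$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $p>\log_2\frac{k}{k-1}$, there is $T>0$ with the following property. For every noncollapsing Finsler structure, there are $t\ge0$ and $\xi,\xi'\in\R^2$ such that
\[
\E\big[\sfd_{t+T}^p(X,X')\big]>\sfd_t^p(\xi,\xi')
\]
for every coupling $(X,X')$ of $P_T(\xi,\cdot)$ and $P_T(\xi',\cdot)$.
\item If $p<1$, then \eqref{eq:differential} holds for some $\lambda>0$ and a smooth Riemannian structure $F(x,v)=\rho(x)|v|$ with $\inf\rho>0$. Moreover, for all $\xi,\xi'$,
\[
\sup_{t\ge0}e^{\lambda t}|\phi_t(\xi)-\phi_t(\xi')|<\infty\quad\text{almost surely.}
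\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_wells}.
\end{proof}

The theorem has three consequences.
\begin{enumerate}[label=(\roman*),start=4,nosep]
\item Given $p\in(0,1)$, choose $k$ so large that both parts apply. The differential condition then holds, but the system is $L^p$-contracting in no noncollapsing Finsler distance. The range $p\ge1$ in the sufficiency theorem of \cite[Sec.~3.2]{KLS} is therefore sharp, even if one may change the distance afterwards.
\item For $k=3$, part (a) covers $p=1$ and hence, by Jensen's inequality, every $p\ge1$. It also covers every state-dependent realization $\sigma(t,x)dW_t$ of the noise with $\sigma\sigma^\top=2\varepsilon I$, since these have the same transition probabilities.
\item In the language of \cite{Ollivier}, the kernel $P_T$ of the quartic example has nonnegative coarse Ricci curvature in no time-independent Finsler distance. On the other hand, $U$ is uniformly convex outside a disc, so \cite{Eberle} gives positive curvature in a concave function of $|\xi-\xi'|$. Such concave distances cannot in general be replaced by Finsler distances.
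\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:wells}}
\label{sec:proof_wells}

In polar coordinates,
\[
\partial_\theta U=kr^k\sin k\theta,\qquad \partial_rU=r\big(1-kr^{k-2}\cos k\theta+r^{2k-4}\big).
\]
The critical points are thus a minimum at the origin and, on each ray $\cos k\theta=1$, a saddle at a radius $r_-$ and a minimum at a radius $r_+>r_-$. All are nondegenerate. Let $B>0$ be the value of $U$ at the saddles and $-D$ its value at the outer minima. Since $U(e_1)<0$, we have $D>0$.

Let $S$ be the union of the closed rays $\cos k\theta=-1$, on which $U\ge0$. The set $\{U\le-D/2\}$ has $k$ compact components $A_1,\dots,A_k$, one in each sector of $\R^2\setminus S$.

The leading term of $U$ ensures that $\nabla^2U\succeq I$ outside a disc and that $\psi_1(\R^2)$ is bounded. Since $\nabla^2U$ is bounded below, It\^o's formula and Gr\"onwall's inequality give
\begin{equation}\label{eq:tracking}
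\sup_{\xi\in\R^2}\E|\phi_t(\xi)-\psi_t(\xi)|^2\le C_t\,\varepsilon .
\end{equation}

\subsubsection*{Failure of Contraction}

Choose $\eta>0$ with $(1+\eta)^p<2^p(1-1/k-k\eta)$. By Lemma~\ref{lem:traps} in the appendix, for small $\varepsilon$ there is $T$ such that, for each $i$,
\begin{equation}\label{eq:traps}
P_T(\xi,A_i)\ge1-\eta\quad(\xi\in A_i),\qquad
P_T(\zeta,A_i)\ge\frac1k-\eta\quad(\zeta\in S).
\end{equation}
Suppose that (a) fails for a noncollapsing structure. Let $m(t)$ be the minimum of $\sfd_t(\xi,\xi')$ over $\xi\in A_i$, $\xi'\in A_j$, and $i\ne j$. Take a minimizing pair and a curve from $\xi$ to $\xi'$ of length at most $(1+\eta)m(t)$. The curve meets $S$ at a point $\zeta$. Thus one of the ordered pairs $(\xi,\zeta)$ and $(\zeta,\xi')$ is at distance at most $(1+\eta)m(t)/2$.

By \eqref{eq:traps}, under any coupling, the two points of this pair end in different sets $A_l$ with probability at least $(k-1)(1/k-\eta)-\eta$. For the coupling that does not increase the $p$-th moment, this gives
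\[
\Big(1-\frac1k-k\eta\Big)\,m(t+T)^p\le\Big(\frac{1+\eta}{2}\Big)^p\,m(t)^p .
\]
Hence $m(jT)\to0$ as $j\to\infty$, which contradicts \eqref{eq:noncollapse}. This proves (a).

\subsubsection*{Differential Condition and Synchronization}

\textit{Step 1:} Let $p<1$, and let $\mu_1(x)\le\mu_2(x)$ be the eigenvalues of $\nabla^2U(x)$. Choose $\vartheta\in(0,1)$ so close to $1$ that
\begin{equation}\label{eq:critical}
\tfrac12\sum_{i=1}^2(\mu_i-\vartheta|\mu_i|)-p\mu_1<0
\end{equation}
at every critical point. This is possible because, at $\vartheta=1$, the left-hand side equals $-p\mu_1<0$ at a minimum and $(1-p)\mu_1<0$ at a saddle.

For each critical point $z$, let $M_z$ be the matrix absolute value of $\nabla^2U(z)$. Define
\[
\Psi(x)=\sum_z\chi\Big(\frac\vartheta2(x-z)^\top M_z(x-z)\Big),
\]
where $\chi$ is smooth, $0\le\chi'\le1$, $\chi(u)=u$ near $0$, and $\chi$ is constant beyond a small threshold. For a sufficiently small threshold, $|\nabla\Psi|\le\vartheta'|\nabla U|$ everywhere with some $\vartheta'<1$. The function $\varphi=e^{(U-\Psi)/(2\varepsilon)}$ satisfies $\inf\varphi>0$ and
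\[
\frac{\cL\varphi}{\varphi}=\frac12\Delta(U-\Psi)+\frac{|\nabla\Psi|^2-|\nabla U|^2}{4\varepsilon}
\le\frac12\Delta(U-\Psi)-\frac{1-\vartheta'^2}{4\varepsilon}|\nabla U|^2 .
\]

Let $\nu(x)=\max\{-\mu_1(x'):|x'-x|\le r_0\}$, which is bounded above. By \eqref{eq:critical}, we can choose $r_0,\lambda>0$ so that $\frac12\Delta(U-\Psi)+p\nu\le-p\lambda$ on a neighborhood of the critical points. Outside this neighborhood, $1+|\Delta(U-\Psi)|\le C|\nabla U|^2$. Therefore, for small $\varepsilon$,
\begin{equation}\label{eq:supersolution}
\cL\varphi+p\nu\varphi\le-p\lambda\varphi\qquad\text{on }\R^2 .
\end{equation}
This implies \eqref{eq:differential} for $\rho=\varphi^{1/p}$.

\textit{Step 2:} Let $q(t)=|\phi_t(\xi)-\phi_t(\xi')|$. While $q\le r_0$, we have $\dot q\le\nu(\phi_t(\xi))\,q$. By \eqref{eq:supersolution}, if $q(0)<r_0$, then $e^{p\lambda t}\varphi(\phi_t(\xi))q(t)^p$, stopped when $q$ reaches $r_0$, is a nonnegative supermartingale. Consider the open set
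\[
O=\{(\xi,\xi'):|\xi|<1,\ |\xi-\xi'|<r'\}.
\]
For small $r'$ and any pair in $O$, the maximal inequality shows that, with probability at least $1/2$, the process is never stopped and $\sup_te^{\lambda t}q(t)<\infty$.

Every pair can be steered into $O$ by a continuous input. First translate it quickly to a region where $\nabla^2U\succeq I$. Then hold the first point fixed until the second is close to it, and translate back. By (F1), the probability of entering $O$ is positive from every pair. It is lower semicontinuous, hence bounded below on compact sets. By \eqref{eq:tracking} and the boundedness of $\psi_1(\R^2)$, it is bounded below everywhere. The strong Markov property and (F2) now complete the proof of (b).\qed

\section{Conclusion}
\label{sec:conclusion}

The contraction of the scalar double well extends, for all nodes with at least cubic damping, to exactly those linearly coupled networks that have no negative loop. The necessity comes from a rigidity property: in the family \eqref{eq:deep}, contraction for arbitrarily deep wells requires an invariant cone. With three deep wells, Finsler contraction can fail under every coupling, even though trajectories synchronize exponentially.

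Two questions remain. The threshold on $\delta$ in Theorem~\ref{thm:rigid} comes from compactness and is not explicit; it would be useful to estimate it in terms of the loop gains. We also do not know whether the common-noise assumption in Theorem~\ref{thm:network}-(b) can be removed, so that a negative loop rules out Finsler contraction under every coupling.

\appendix
\section{Technical Lemmas}

For a path $w$ and an interval $I$, let $\operatorname{osc}_Iw=\sup_{t,t'\in I}|w(t)-w(t')|$. Given constants $K$ and $M$, define $Q=\{|s|\le1,\ |y|\le M\}$ and the events
\[
G_r=\{\operatorname{osc}_{[j,j+1]}W\le2^jr/K\text{ for all integers }j\ge0\},\qquad
G^0=\{\operatorname{osc}_{[0,1]}W\le K\}.
\]

\begin{lemma}\label{lem:escape}
Under Hypothesis~\ref{hyp:growth}, there are $K\ge2$ and $M>0$, depending only on $L$ and $n$, such that system \eqref{eq:deep} has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
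\item $\Prob(G_r)>0$ for all $r>0$, and $\Prob(G_r)\to1$ as $r\to\infty$.
\item Let $r\ge K^2$ and suppose that $G_r$ occurs. If $4^Tr^2\delta\le10^{-2}$, then $\phi_j(H_\pm(r))\subseteq H_\pm(r)$ for all integers $0\le j\le T$. If $\delta=0$, then $s_t(\xi)\to\pm\infty$ for all $\xi\in H_\pm(r)$.
\item If $\delta=0$, then for each $\xi$, almost surely $s_t(\xi)\to+\infty$ or $s_t(\xi)\to-\infty$.
\item Suppose that $K^4\delta\le10^{-2}$ and $G^0$ occurs. For every continuous curve $\gamma$ from $H_-(K^2)$ to $H_+(K^2)$, the curve $\phi_1\circ\gamma$ has a subarc in $Q$ running from $s=-1$ to $s=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove two pathwise estimates. Let $r,\omega\ge1$. Suppose that $|s|\le r$ on $[t_0,t_1]\subseteq[0,1]$ and that $\operatorname{osc}_{[0,1]}W^y\le\omega$. Then $u(t)=y(t)-W^y_t+W^y_{t_0}$ satisfies
\[
\frac{d}{dt}|u|\le-\frac{|u|^3}{n}+C(|u|^2\omega+\omega^3)+L(1+r+|u|+\omega).
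\]
The right-hand side is at most $-|u|^3/(2n)$ once $|u|\ge C(r^{1/3}+\omega)$. Hence, whatever the value of $y(t_0)$, for $t\in(t_0,t_1]$,
\begin{equation}\label{eq:ybound}
|y(t)|\le C\big((t-t_0)^{-1/2}+r^{1/3}+\omega\big),\qquad
\int_{t_0}^{t_1}|h_s|\,dt\le C(r^{1/3}+\omega).
\end{equation}

Next, let $r\ge K^2$, $r^2\delta\le10^{-2}$, and $\operatorname{osc}_{[0,1]}W\le r/K$. We claim that, for large $K$,
\begin{equation}\label{eq:escape}
\pm s(t')\ge r\quad\Longrightarrow\quad\pm s(t)\ge0.9\,r\,e^{0.9(t-t')}\qquad(0\le t'\le t\le1).
\end{equation}
Note that $2<0.9e^{0.9}<2.9$. We treat the upper sign, the other being symmetric, and may assume $s(t)<3r$. Let $t_0$ be the last time in $[t',t]$ at which $s\ge3r$, or $t'$ if there is none. Let $t_1$ be the first zero of $s$ in $[t_0,t]$, or $t$ if there is none.

On $[t_0,t_1]$ we have $0\le s\le3r$, so $s-\delta s^3\ge0.9s$. By \eqref{eq:ybound}, the noise and the term $h_s$ together contribute at most $C(r^{1/3}+r/K)$ to an increment of $s$. Since $r\ge K^2$, this is at most $r/10$ for large $K$. Thus, for $\tau\in[t_0,t_1]$,
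\[
s(\tau)\ge s(t_0)-\frac r{10}+0.9\int_{t_0}^{\tau}s,
\qquad\text{and so}\qquad
s(\tau)\ge\Big(s(t_0)-\frac r{10}\Big)e^{0.9(\tau-t_0)}>0 .
\]
Therefore $t_1=t$. Either $s(t_0)=3r$ or $t_0=t'$, and \eqref{eq:escape} follows in both cases.

Item (a) follows from independence of increments and Gaussian tail bounds. For (b), apply \eqref{eq:escape} on $[j,j+1]$ with $2^jr$ in place of $r$.

For (c), suppose that $|s|\le K^2$ on $[0,1]$ and $\operatorname{osc}_{[0,1]}W^y\le1$. Then \eqref{eq:deep} and \eqref{eq:ybound} bound $|W^s_1|$ by a constant independent of $\xi$. Since $W^s$ and $W^y$ are independent, the trajectory visits $\{|s|\ge K^2\}$ by time $1$ with probability bounded below uniformly in $\xi$. Now use the strong Markov property, (a), (b), and (F2).

For (d), apply \eqref{eq:escape} with $r=K^2$. The curve $\phi_1\circ\gamma$ runs from $H_-(K^2)$ to $H_+(K^2)$, so it has a subarc in $\{|s|\le1\}$ from $s=-1$ to $s=1$. Again by \eqref{eq:escape}, any trajectory with $|s(1)|\le1$ satisfies $|s|<K^2$ throughout $[0,1]$. Then \eqref{eq:ybound} bounds $|y(1)|$ by a constant $M$.
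\end{proof}

\begin{lemma}\label{lem:traps}
For every $\eta>0$ and all sufficiently small $\varepsilon>0$, there is $T$ such that system \eqref{eq:wells} satisfies \eqref{eq:traps}.
\end{lemma}

\begin{proof}
Put $\kappa=\min\{B,D\}/8$ and $T=e^{(B+2\kappa)/\varepsilon}$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in the initial states considered.

\textit{Step 1: Staying in a well.} Let $z$ be a local minimum, and let $U(z)<\alpha<\alpha'<B$. Let $A\subset A'$ be the components of $\{U\le\alpha\}$ and $\{U\le\alpha'\}$ that contain $z$. We have $U\ge B$ on the circle $r=r_-$ and on $S\cap\{r\ge r_-\}$, so $z$ is the only critical point in $A'$. For $\vartheta\in(0,1)$,
\[
\cL e^{\vartheta U/\varepsilon}=\Big(\vartheta\Delta U-\frac{\vartheta(1-\vartheta)}{\varepsilon}|\nabla U|^2\Big)e^{\vartheta U/\varepsilon}.
\]
For small $\varepsilon$, this is nonpositive on $A'\setminus A$ and at most $Ce^{\vartheta\alpha/\varepsilon}$ on $A$. Dynkin's formula gives, from any point of $A$,
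\begin{equation}\label{eq:stay}
\Prob(\text{exit from $A'$ by time $t$})\le(1+Ct)\,e^{-\vartheta(\alpha'-\alpha)/\varepsilon}.
\end{equation}

Take $A=A_i$ and $\alpha'=B-\kappa$, so that $\alpha'-\alpha\ge B+3\kappa$. For $\vartheta$ near $1$, the bound \eqref{eq:stay} is $o(1)$ at $t=T$. The gradient flow maps $A'$ into the interior of $A_i$ in a fixed time. Applying \eqref{eq:tracking} on a final interval of this length, we see that a trajectory that visits $A_i$ by time $T/2$ lies in $A_i$ at time $T$ with conditional probability $1-o(1)$. This includes the first inequality in \eqref{eq:traps}.

\textit{Step 2: Reaching a well.} We use the Freidlin--Wentzell lower bound \cite[Cor.~5.6.15]{DZ} in the following form. Suppose that, from each point of a compact set, a path in a given bounded open set of paths has action $\frac14\int|\dot x+\nabla U|^2dt\le I$. Then that open set has probability at least $e^{-(I+o(1))/\varepsilon}$, uniformly over those initial points. Boundedness allows the drift to be truncated so that the cited result applies.

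From any point, follow the gradient flow, at zero cost, until close to a critical point. If this is the origin, climb a ray $\cos k\theta=1$ along the reversed gradient flow until close to its saddle, at cost at most $B$. From near a saddle, descend its ray into the interior of an $A_i$. Joining the pieces by short unit-speed segments gives total action less than $B+\kappa/2$.

Nearby initial points can join the same path by one more short segment, and paths can be prolonged at zero cost. On a compact set of initial points, the paths can therefore be chosen bounded and of a common duration. Since $\psi_1(\R^2)$ is bounded, \eqref{eq:tracking} now gives a fixed $t_*$ such that, from every point of $\R^2$, the set $\bigcup_iA_i$ is visited by time $t_*$ with probability at least $e^{-(B+\kappa)/\varepsilon}$.

By the Markov property, this set is visited by time $T/2$ with probability $1-o(1)$. Step~1 and rotational symmetry give $P_T(0,A_i)=1/k-o(1)$.

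\textit{Step 3: Starting from $S$.} The set $S$ is invariant under $\psi_t$, and $\psi_t\to0$ uniformly on $S$. Choose $A\subset A'$ as in Step~1 around the origin, inside a disc on which $U$ is convex. By \eqref{eq:tracking}, after a fixed time, trajectories from $\zeta\in S$ and from $0$ both lie in $A$ with probability $1-o(1)$.

From then on, couple them by reflection \cite{LR}. By \eqref{eq:stay}, both remain in $A'$ for a further time $\varepsilon^{-2}$ with probability $1-o(1)$. While they do, their distance has nonpositive drift, and its martingale part is $\sqrt{8\varepsilon}$ times a standard Wiener process. They therefore meet before time $T$ with probability $1-o(1)$. Hence $P_T(\zeta,A_i)=P_T(0,A_i)+o(1)$, which proves the second inequality in \eqref{eq:traps}.
\end{proof}

\end{document}
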